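# The Price of Learning When to Stop Thinking

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent runs an anytime algorithm on a stream of iid tasks, decides when to stop on each, and sees only the bounded reward of the answer it submits. We determine, up to powers of $\ln T$, its minimax regret in time $T$ against the best of $N$ stopping policies, for $T^2\le N\le e^T$. The number of stages is unrestricted, and the agent's own bookkeeping is not charged. With stages of equal length and $d=\ln N$, the rate is $d^{1/3}T^{2/3}$ in general, $d^{2/5}T^{3/5}$ if thinking never hurts in expectation, and $d^{5/12}T^{7/12}$ if it also has diminishing returns. With nearly continuous interruption, the exponents of $T$ become $1$, $2/3$ and $5/8$. Thus diminishing returns do not give the square-root regret of convex bandits, although they do for policies that fix their thinking time in advance.

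## 1. Introduction and Motivation

A language model works through a queue of questions. It can cut its reasoning short at any moment and submit its current answer. Longer reasoning usually gives a better answer, but leaves less time for the rest of the queue. Only the submitted answer is graded, so the system never finds out what it would have earned by stopping earlier or later.

Póczos et al. (2009) posed the problem of learning a stopping policy that maximizes reward per unit time. They argued for searching a class of policies, since value functions built on cheap features suffer from state aliasing. Their analysis controls a single gradient estimate. It leaves open whether a learner approaches the best policy in the class, and how much reward it loses on the way.

We answer this in the minimax sense, for iid tasks with rewards in $[0,1]$. The first stage of a task takes one unit of time and each later stage takes $h\in[1/T,1]$. Only thinking time is charged. We consider arbitrary anytime algorithms and two standard properties from Zilberstein (1996): monotonicity and diminishing returns. For $T^2\le N\le e^T$ and $d=\ln N$, the minimax regret over classes of $N$ policies is as follows, up to powers of $\ln T$ (Theorem 6).

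| Anytime algorithm | Type $\beta$ | Regret $\Phi_\beta(d)$ | Exponent of $T$, $h=1$ | Exponent of $T$, $h=1/T$ |
|---|---|---|---|---|
| arbitrary | $0$ | $\min\{T,\ d^{1/3}T^{2/3}h^{-1/3}\}$ | $2/3$ | $1$ |
| monotone | $1$ | $\min\{d^{1/3}T^{2/3},\ d^{2/5}T^{3/5}h^{-1/5}\}$ | $3/5$ | $2/3$ |
| monotone, diminishing returns | $3/2$ | $\min\{d^{3/8}T^{5/8},\ d^{5/12}T^{7/12}h^{-1/6}\}$ | $7/12$ | $5/8$ |

The upper bounds need no Markov property, no value function and no limit on the number of stages. The lower bounds hold even if the learner is given $N$ complete models, one of which is correct.

The last row is the main result. Under diminishing returns, reward minus the cost of time is concave in one variable, which suggests regret of order $\sqrt T$. However, a learner that stops cannot know which other policies were about to stop. It can therefore evaluate a policy only by thinking at least as long as that policy does. We design an estimator that respects this constraint, and hard tasks showing that its rate cannot be improved.

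Section 2 defines the problem. Section 3 derives the algorithms and then the lower bounds.

**Related work:** Hansen and Zilberstein (2001) compute stopping policies from a known performance model. Budd et al. (2024) learn them by deep reinforcement learning. Reward rates with finitely many contexts and actions are studied by György et al. (2007), and with policy gradients by Tian and Yang (2026). Cesa-Bianchi et al. (2021) prove upper bounds for a ratio objective with ordered stopping rules and a different kind of feedback.

Square-root regret is known for restart times (Cayci et al., 2020) and for prophet inequalities with independent values (Wang, 2026). In both, stopping late reveals the outcome of every earlier stop. Under our feedback, $K$ stopping times can behave like $K$ unrelated arms (Li et al., 2026). General contextual bandit bounds (Auer et al., 2002; Badanidiyuru et al., 2014) then grow polynomially with $K$. We know of no earlier matching bounds for the reward-rate problem considered here.

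One-dimensional convex bandits have regret $\tilde O(\sqrt T)$ (Bubeck et al., 2015, 2016), also with contexts (Saha et al., 2021). Section 3.4 applies the kernel of Bubeck et al. (2016) for comparison. We also borrow exponential weights from Auer et al. (2002), the Lagrangian game with an idle action from Immorlica et al. (2019), one-sided rounding from Kleinberg and Leighton (2003), and a product construction for lower bounds from Agarwal et al. (2012). The principal new ingredients are in Sections 3.3 and 3.5.

## 2. Formal Definition of the Problem

A *task* is a random sequence $(Y_k,R_k)_{k\ge1}$. Here $Y_k$ is the observation at stage $k$, and $R_k\in[0,1]$ is the reward for stopping there. Tasks are iid, with arbitrary dependence inside a task. Stopping at stage $k$ takes total time
$$t(k)=1+(k-1)h\ \ge\ \max(1,hk)$$
and reveals only $Y_1,\dots,Y_k$ and $R_k$.

Let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. The expected gain from one more stage is
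$$g_k=\mathbb E[R_{k+1}-R_k\mid\mathcal F_k].$$
We distinguish three types of task distribution.

- **Type $0$ (arbitrary):** no condition.
- **Type $1$ (monotone):** $g_k\ge0$ for all $k$.
- **Type $3/2$ (diminishing returns):** $g_k\ge0$ and $\mathbb E[g_{k+1}\mid\mathcal F_k]\le g_k$ for all $k$.

Monotonicity is automatic if each stage returns the Bayes-optimal answer given the observations so far. It implies $\mathbb E R_\sigma\le\mathbb E R_{\sigma'}$ for bounded stopping times $1\le\sigma\le\sigma'$, because the difference is $\sum_k\mathbb E[\mathbf 1\{\sigma\le k<\sigma'\}g_k]$.

A *policy* $\pi\ge1$ is a stopping time for $(\mathcal F_k)$. Stochastic policies are included by appending independent uniform variables to the observations, which does not change $g_k$. The *rate* of $\pi$ is $\mathbb E R_\pi/\mathbb E t(\pi)$, or zero if $\mathbb E t(\pi)=\infty$. Let $\rho^*$ be the best rate in a class $\Pi$.

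A learner knows $\Pi$, $h$, the type $\beta$ and the integer time budget $T$. It may use stopping rules outside $\Pi$. Its *regret* is
$$\rho^*T-\mathbb E[\text{reward of the tasks completed by time }T].$$
The *minimax regret* $\mathfrak R_\beta$ is the supremum over observation spaces and classes with $|\Pi|\le N$, of the infimum over learners, of the supremum over distributions of type $\beta$.

For $1\le d\le T$, define $m_*\ge1$ and $\Phi_\beta(d)$ by
$$m_*^{1+2\beta}\max(1,m_*h)^2=\frac Td,\qquad \Phi_\beta(d)=\sqrt{m_*dT}=\frac{T\,m_*^{-\beta}}{\max(1,m_*h)}.\tag{1}$$
Solving for $m_*$ gives the table in Section 1. The number $m_*$ will be the effective number of stopping times that the learner must tell apart.

Throughout, $T$ exceeds an absolute constant, $1/T\le h\le1$ and $T^2\le N\le e^T$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Learning Stopping Policies at the Optimal Rate

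We first reduce the problem to estimating net rewards at a given price of time. Sections 3.2–3.4 solve that estimation problem, and Sections 3.5 and 3.6 prove the lower bounds. For the upper bounds, put $d=\ln N$ and $L=3\lceil\log_2T\rceil+4$.

### 3.1. Putting a Price on Time

A policy may think for arbitrarily long, so we begin by cutting it off. Let $\pi$ have rate $\rho>0$. Put $w=\lceil2/(\rho h)\rceil$ and $u(H)=\mathbb P(\pi>H)$. Since $\mathbb E[R_\pi-\rho t(\pi)]=0$,
$$\mathbb E[R_{\pi\wedge H}-\rho t(\pi\wedge H)]\ \ge\ \rho h\,\mathbb E(\pi-H)_+-u(H)\ \ge\ 2u(H+w)-u(H).$$
Let $j_0=\lceil\log_2T\rceil$. Either the right side is nonnegative for some $H\in\{w,2w,\dots,j_0w\}$, or $u((j_0+1)w)\le1/T$. As $\rho hw\le3$, in both cases some $H$ satisfies
$$\rho\,t(H)\le L,\qquad \mathbb E[R_{\pi\wedge H}-\rho t(\pi\wedge H)]\ge-1/T.\tag{2}$$

Fix parameters $m\ge1$ and $\Delta\in[T^{-1/2},1]$. The learner works in rounds and may skip a round. We call this stopping at stage $0$, with $R_0=t(0)=0$.

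The *experts* are the pairs $(\pi,H)$ with $\pi\in\Pi$ and $t(H)\le L/\Delta$, together with one idle expert. Thus $H\le LT^{3/2}$, and the logarithm of the number of experts is $O(d)$. At a price $\lambda\in[\Delta,1]$, expert $e=(\pi,H)$ recommends stage $y_e=\pi\wedge H$ if $\lambda t(H)\le L$, and $y_e=0$ otherwise. The idle expert always recommends $0$. Write
$$V_\lambda(\sigma)=\mathbb E[R_\sigma-\lambda t(\sigma)].$$

An *$(m,\Delta)$-scheme* takes a price $\lambda$ and a strictly positive distribution $(p_e)$ on the experts. It produces a randomized stopping stage $\tau$ with $t(\tau)\le3L/\lambda$, and loss estimates $\hat z_e\ge0$ computed from the feedback. For some number $z_0$, these must satisfy
$$\mathbb E\hat z_e\le z_0-V_\lambda(y_e)\quad\text{for every }e,\tag{A}$$
$$\sum_ep_e\mathbb E\hat z_e\ge z_0-V_\lambda(\tau)-O(L^2\Delta)\,(1+\mathbb E t(\tau)),\tag{B}$$
$$\sum_ep_e\mathbb E\hat z_e^2\le O(L^3m)\,(1+\mathbb E t(\tau)).\tag{C}$$

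Given a scheme, the learner starts with uniform weights and $\lambda_1=1$. In round $i$ it runs the scheme, multiplies the weight of each expert by $\exp(-\eta\hat z_{i,e})$, and sets
$$\lambda_{i+1}=\lambda_i\exp(\alpha x_i)\ \text{ clipped to }[\Delta,1],\qquad x_i=t(\tau_i)-1.$$
Here $\eta=\sqrt{d/(L^3mT)}$ and $\alpha=\Delta/(3L)$.

Let $n$ be the first round in which the elapsed time reaches $T$, or $n=T$ if this does not happen within $T$ rounds. In the analysis we let round $n$ finish, which overstates the reward by at most one. Then $\sum_{i\le n}(1+t(\tau_i))\le2T+3L/\Delta=O(T)$.

For nonnegative losses, exponential weights satisfies on every sample path and for every expert $e'$
$$\sum_{i\le n}\Big(\sum_ep_{i,e}\hat z_{i,e}-\hat z_{i,e'}\Big)\le\frac{O(d)}\eta+\frac\eta2\sum_{i\le n}\sum_ep_{i,e}\hat z_{i,e}^2.$$
The event $\{i\le n\}$ is determined before round $i$. Taking expectations and using (A)–(C) therefore gives
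$$\mathbb E\sum_{i\le n}V_{\lambda_i}(\tau_i)\ge\mathbb E\sum_{i\le n}V_{\lambda_i}(y_{e'})-\mathrm{Err},\qquad \mathrm{Err}=O\big(L^2(\sqrt{mdT}+\Delta T)\big).\tag{3}$$

If $\rho^*\le\Delta$, the regret is at most $\Delta T$. Otherwise apply (2) to the best policy, obtaining an expert $e^*=(\pi,H)$. Let $c=\mathbb E t(\pi\wedge H)\ge1$. At every price,
$$V_\lambda(y_{e^*})\ge c(\rho^*-\lambda)-1/T.$$
This follows from (2) when the expert is active. When it recommends $0$, we have $\lambda>\rho^*$, so the right side is negative.

Average (3) for $e^*$ and for the idle expert, with weights $1/c$ and $1-1/c$. The total reward $W$ then satisfies
$$\mathbb EW\ge\mathbb E\Big[\rho^*n+\sum_{i\le n}\lambda_ix_i\Big]-\mathrm{Err}-1.\tag{4}$$

It remains to analyze the prices. For $v\in[\Delta,1]$, consider the potential $v\ln(v/\lambda)-v+\lambda$. It is nonnegative, is at most one initially, and does not increase under clipping. Since $|\alpha x_i|\le1$, round $i$ increases it by at most $\alpha(\lambda_i-v)x_i+\alpha^2\lambda_ix_i^2$. Also $\lambda_ix_i^2\le1+3Lt(\tau_i)$. Summing gives
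$$\sum_{i\le n}\lambda_ix_i\ge v\sum_{i\le n}x_i-O(L/\Delta+\Delta T).$$
If time ran out, choose $v=\rho^*$, so that $\rho^*n+v\sum_ix_i\ge\rho^*T$. Otherwise $n=T$, and $v=\Delta$ makes this expression at least $(\rho^*-\Delta)T$. Substituting into (4) and using $1/\Delta\le\Delta T$ proves the following.

**Proposition 1.** *An $(m,\Delta)$-scheme yields a learner with regret $O\big(L^2(\sqrt{mdT}+\Delta T)\big)$.*

### 3.2. Arbitrary and Monotone Algorithms

In this section and the next, let $m$ be the largest power of four not exceeding $m_*$, and put
$$\Delta=m^{-\beta}/\max(1,mh).$$
By (1), $\Delta\in[T^{-1/2},1]$ and $\sqrt{mdT}+\Delta T=O(\Phi_\beta(d))$.

Let $p(k)=\sum_ep_e\mathbf 1\{y_e=k\}$, which is known at stage $k$. Let $q(k)$ be the probability, given the task, that the learner stops at stage $k$. In each of our schemes, $q(k)$ is also known at stage $k$.

All our estimates have the same form. For $y\ge1$ we specify numbers $z_y(k)\ge0$, with unspecified ones equal to zero, and set
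$$\hat z_e=z_{y_e}(\tau)/q(\tau).$$
An expert with $y_e=0$ receives $\hat z_e=z_0$, where $z_0=2$ until Section 3.4. We always arrange that $q(k)>0$ whenever $p(y)z_y(k)>0$. Given the task, the first two moments of $\hat z_e$ for $y_e=y\ge1$ are then
$$\sum_kz_y(k)\qquad\text{and}\qquad\sum_k z_y(k)^2/q(k).\tag{5}$$

*Type 0.* Draw an expert from $(p_e)$, follow it, and set
$$z_y(y)=2-R_y+\lambda t(y)\le L+2.\tag{6}$$
Conditions (A) and (B) hold with no error. Each possible stopping stage contributes at most $(L+2)^2$ to (C). If $\Delta=1$, the desired regret bound is trivial. Otherwise there are at most $L/(\Delta h)=Lm$ such stages, so (C) holds.

*Type 1.* Treat stages $y<m$ as in (6). Divide each dyadic interval $[2^j,2^{j+1})$ with $2^j\ge m$ into $m$ equal blocks. If the drawn expert stops at $y$ in the block $[a-\ell,a)$, continue until stage $a$. For every $y$ in this block, set $z_y(a)=2-R_a+\lambda t(y)$.

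Monotonicity gives (A). The delay takes time at most $hy/m\le t(y)/m$, and $\lambda\le L/\max(1,mh)$ whenever a delay occurs. Its cost is therefore at most $L\Delta\,t(\tau)$, which gives (B). Only $O(L)$ dyadic intervals can be reached, so there are $O(Lm)$ possible stopping stages. This gives (C).

### 3.3. Exploiting Diminishing Returns

To improve on rounding, the learner must usually stop exactly when its expert does. We evaluate a policy using the rewards collected by the experts that stop just after it. Those rewards include some extra thinking, so we subtract an estimate of its value. Under diminishing returns, a slope measured *later* subtracts too little, and the resulting estimate is optimistic.

Again treat $y<m$ as in (6). Divide each $[2^j,2^{j+1})$ with $2^j\ge m$ into only $\sqrt m$ equal blocks. For a block $B=[a-\ell,a)$ in this interval, put
$$\ell=\frac{2^j}{\sqrt m},\qquad\delta=\frac1{m\max(1,h2^j)},\qquad\gamma=\frac\delta{\sqrt m}\le\Delta.$$
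Write $P(y,s)=\sum_{k=y}^sp(k)$ and $P_B=P(a-\ell,a-1)$.

**The stopping rule.** Draw an expert and follow it. If it stops at $k\in B$, postpone the stop with probability
$$\frac{\min\{\gamma,P(a-\ell,k)\}-\min\{\gamma,P(a-\ell,k-1)\}}{2p(k)}\le\frac12.$$
A postponed stop takes place at $a$ or at $a+\ell$, with equal probabilities. This rule uses no future observations. The total postponed mass from $B$ is $\min(\gamma,P_B)/2$, so
$$q(k)\ge p(k)/2,\qquad q(a),\ q(a+\ell)\ge\min(\gamma,P_B)/4.\tag{7}$$
Since $a+\ell\le3k$, we have $t(\tau)\le3L/\lambda$.

Postponement does not lower the expected reward. If $P_B>0$, then $\lambda h2^j\le L$, so the cost of postponement from $B$ is at most $\lambda h\ell\gamma\le L\gamma/\sqrt m$. Summing over the $O(L\sqrt m)$ reachable blocks,
$$V_\lambda(\tau)\ge\sum_ep_eV_\lambda(y_e)-O(L^2\Delta).\tag{8}$$

**The estimate.** For $y\in B$ and $y\le s<a$, define
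$$S_y(s)=\big(1-P(y,s)/\delta\big)_+,$$
and put $S_y(y-1)=1$ and $S_y(a)=0$. Then $\kappa_y(k)=S_y(k-1)-S_y(k)$ is a probability distribution on $\{y,\dots,a\}$. It spreads over the next $\delta$ units of expert mass, and puts any remainder at $a$. It satisfies $\kappa_y(k)\le p(k)/\delta$ for $k<a$. Its mean delay is
$$w_y=\sum_k\kappa_y(k)(k-y)=\sum_{s=y}^{a-1}S_y(s)\le\ell.$$

At any stage $s\in B$, the evaluation of only a small mass of experts is unfinished:
$$M_s:=\sum_{y\in B,\ y\le s}p(y)S_y(s)\le\min(\delta,P_B).\tag{9}$$
Indeed, the $y$ with $S_y(s)>0$ form an interval ending at $s$ whose total mass is less than $\delta$.

In place of $R_y$ we use
$$\tilde R_y=\sum_k\kappa_y(k)R_k-\frac{w_y}\ell(R_{a+\ell}-R_a).$$
To estimate it with nonnegative losses, set
$$z_y(k)=\kappa_y(k)\Big(2-R_k+\lambda t(y)-\frac{k-y}\ell\Big)+\frac{w_y}\ell\Big((1-R_k)\mathbf 1\{k=a\}+R_k\mathbf 1\{k=a+\ell\}\Big).$$
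Each $z_y(k)$ is nonnegative, vanishes for $k<y$, and can be computed after stopping at $k$. The support requirement for (5) follows from (7). Moreover,
$$\sum_kz_y(k)=2-\tilde R_y+\lambda t(y).$$

**Its bias.** Summation by parts gives
$$\tilde R_y-R_y=\sum_{s=y}^{a-1}S_y(s)\Big(R_{s+1}-R_s-\frac{R_{a+\ell}-R_a}\ell\Big).\tag{10}$$
The conditional expectation of the bracket given $\mathcal F_s$ is
$$D_s=g_s-\frac1\ell\sum_{k=a}^{a+\ell-1}\mathbb E[g_k\mid\mathcal F_s]\ \ge\ 0.$$
The weight $\mathbf 1\{y_e=y\}S_y(s)$ is nonnegative and $\mathcal F_s$-measurable. So the expected bias of every expert is nonnegative, which proves (A).

Let $G_k=\mathbb Eg_k$. This sequence is nonnegative and nonincreasing, and its sum is at most one. Hence $G_k\le1/k$. By (9) and (10), block $B$ contributes to the $p$-averaged bias
$$\sum_{s\in B}\mathbb E[M_sD_s]\le\delta\ell\,(G_{a-\ell}-G_{a+\ell}).$$
Within one dyadic interval, the ranges $[a-\ell,a+\ell)$ cover each stage at most twice. The contributions of its blocks thus sum to at most $2\delta\ell G_{2^j}\le2\gamma\le2\Delta$. The total bias is $O(L\Delta)$. Together with (8), this proves (B).

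**Its variance.** The stages $y<m$ contribute $O(L^2m)$ to (C). For $y\in B$, (7) gives
$$\sum_{k<a}\frac{z_y(k)^2}{q(k)}\le(L+2)^2\sum_{k<a}\kappa_y(k)\frac2\delta\le2(L+2)^2m\,t(y).$$
These terms average to $O(L^2m)\,\mathbb Et(\tau)$, because the learner never stops before its expert.

For $k\in\{a,a+\ell\}$ we have $z_y(k)\le(L+2)\zeta_y$, where $\zeta_y=S_y(a-1)+w_y/\ell\le2$. By (9),
$$\sum_{y\in B}p(y)\zeta_y^2\le2\Big(M_{a-1}+\frac1\ell\sum_{s\in B}M_s\Big)\le4\min(\delta,P_B).$$
By (7), these two stages contribute at most
$$32(L+2)^2\,\frac{\min(\delta,P_B)}{\min(\gamma,P_B)}\le32(L+2)^2\sqrt m$$
for each block with $P_B>0$. There are $O(L\sqrt m)$ such blocks, so (C) holds. Proposition 1 now gives all three upper bounds.

**Theorem 2.** *For each $\beta\in\{0,1,3/2\}$ and each class of at most $N$ policies, there is a learner with regret $O\big(\Phi_\beta(\ln N)\ln^2T\big)$ on every distribution of type $\beta$.*

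This extends to smooth parametric policies, such as sigmoid stopping rules with bounded features and parameters. Suppose that $\theta$ ranges over the unit ball of $\mathbb R^D$, and that every stopping probability is $A$-Lipschitz in $\theta$, with $A\ge1$. Take a parameter whose rate $\rho$ is within $1/T$ of the supremum. We may assume $\rho\ge1/T$, so that (2) gives a cutoff $H\le LT^2$.

With shared uniform variables, moving $\theta$ by $\varepsilon$ changes the truncated stopping stage with probability at most $HA\varepsilon$. Its net reward at price $\rho$ then changes in expectation by at most $(L+1)HA\varepsilon$. Take a net of radius $1/(AL(L+1)T^3)$, combined with all cutoffs up to $LT^2$. This finite class contains a policy of rate at least $\rho-2/T$, and the logarithm of its size is $O(D\ln(AT))$. Applying Theorem 2, or the trivial bound $T$ if that logarithm exceeds $T$, gives the following.

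**Corollary 3.** *For such a parametric class, with $d=D\ln(AT)\le T$, regret $O(\Phi_\beta(d)\ln^2T)$ against the globally best rate in the class is attainable on distributions of type $\beta$.*

### 3.4. Policies That Commit in Advance

Call a policy a *contract* if its stopping stage is determined by $Y_1$. Suppose that $\Pi$ consists of contracts and that returns diminish. Put $X_k=2-R_k+\lambda t(k)$ and $\Lambda=L+2$. The function $f(k)=\mathbb E[X_k\mid Y_1]$, linearly interpolated, is convex for $k\ge1$.

Skip the round with probability $p(0)$. Otherwise observe $Y_1$, which reveals all recommendations. Draw $y$ from $p(\cdot)$ conditioned on $y\ge1$, and let $\mu$ be the mean of this distribution. Following Bubeck et al. (2016), draw a uniform point between $y$ and $\mu$. Round it without bias to an adjacent integer and stop there.

Let $\kappa_y$ be the law of this stage given $y$. Let $\bar f$ be the mean of $f(\tau)$, given $Y_1$, in a round that is not skipped. The mean stopping stage is $\mu$, so convexity gives
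$$f(\mu)\le\bar f,\qquad 2\sum_k\kappa_y(k)f(k)\le f(y)+f(\mu).$$
Set $z_0=2+\Lambda$ and
$$z_y(k)=2\kappa_y(k)X_k+\frac{q(k)}{1-p(0)}(\Lambda-X_k)\qquad(k\ge1).$$
These numbers are nonnegative, since $X_k\le\Lambda$ wherever $q(k)>0$. Given $Y_1$, the estimate has mean $2\sum_k\kappa_y(k)f(k)+\Lambda-\bar f\le\Lambda+f(y)$, which is (A). Its average over $y$ is $\Lambda+\bar f$, so (B) holds with no error.

Finally, $\kappa_y(k)\le3/(1+|k-\mu|)$ and $q(k)=\sum_{y\ge1}p(y)\kappa_y(k)$. The left side of (C) is therefore
$$O(L^2)\Big(1+\mathbb E\sum_k\max_y\kappa_y(k)\Big)=O(L^3).$$
Proposition 1 applies with $m=1$ and $\Delta=\sqrt{d/T}$.

**Proposition 4.** *Under diminishing returns, regret $O(\sqrt{T\ln N}\,\ln^2T)$ is attainable against any class of at most $N$ contracts.*

### 3.5. A Hard Task

We now construct tasks with many equally good places to stop, one of which is secretly improved. The notation of the upper bounds is no longer needed.

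Let $K=\ell^2$, with $\ell$ a multiple of four, and put
$$M=K/8,\qquad\nu=1/(50K),\qquad b=10^{-5}K^{-\beta}.$$
A *template* runs in steps $s=0,1,\dots$. It consists of observations and a hidden profile $r(s)\in[0,2/3]$ with $r(0)=0$. The profile must be nondecreasing if $\beta=1$, and nondecreasing and concave if $\beta=3/2$. Stopping at step $s$ has net reward $r(s)-\nu s$.

We will build a base template and $M$ variants, all with the same law of observations. For an observed history $x$ ending at step $s$, let $\varepsilon_v(x)$ be the change in $\mathbb E[r(s)\mid x]$ under variant $v$. We also need a penalty $\Gamma(x)\ge0$ and disjoint sets $A_1,\dots,A_M$ of histories with $s\ge K/2$. With $A=\bigcup_vA_v$, the requirements are as follows.

1. In the base, the expected net reward of any bounded randomized stopping rule is at most minus its expected penalty.
2. In variant $v$, some rule $\sigma_v\le25K$ has expected net reward at least $b/16$.
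3. At every history, $\varepsilon_v\le b\mathbf 1_{A_v}+\Gamma/2$ and $\sum_v\varepsilon_v^2\le b^2\mathbf 1_A+b\Gamma$.
4. Wherever $\varepsilon_v\ne0$, the conditional mean of $r(s)$ in variant $v$ is at least $1/200$.

For $\beta\in\{0,1\}$, use no observations, and take $r(s)=\nu\min(s,2K)$ and $\Gamma=0$. Variant $v$ adds $b$ at step $K/2+v$. This step is $A_v$, and $\sigma_v$ stops there. All four requirements are immediate. For $\beta=1$ the profile stays monotone, because $b\le\nu$.

For $\beta=3/2$, such spikes are not available. A bounded concave profile has curvature only $O(K^{-2})$ at most of these steps, whereas $b$ has order $K^{-3/2}$. We instead obtain a spike in the *conditional mean*, from two smooth perturbations that almost always cancel.

**The base.** Let $H=25K$, let $Z$ be a hidden fair bit, and put
$$\psi(s)=\nu\Big(\frac s4-\frac{s^2}{16H}\Big),\qquad r(s)=\psi(s\wedge H)+\nu Z\,(s\wedge H).$$
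On $[0,H]$, the increments of $\psi$ lie in $[\nu/8,\nu/4]$ and its second difference is $-10^{-4}K^{-2}$. The profile is nondecreasing, concave and at most $19/32$.

Write $f_Z(s)=r(s)-\nu s$. Then $f_0$ decreases, while $f_1$ increases until $H$ and decreases afterwards. When $Z$ is hidden, stopping is worth $u=(f_0+f_1)/2$. This function decreases, and its decrements on $[0,H]$ lie in $[\nu/4,3\nu/8]$. If $Z$ is revealed at step $s\le K$, acting optimally is worth $u(s)+I(s)$ on average, where
$$I(s)=\tfrac12\big(\psi(H)-\psi(s)\big)\ge3\nu K/2.$$

Divide the first $K$ steps into $\ell$ periods of length $\ell$. Suppose that $Z$ is still hidden at the start $B$ of a period. Draw $\xi$ uniformly from $\{1,\dots,\ell\}$ and emit a signal at step $B+\xi$. Put
$$U_\xi=u(B+\xi)+(\ell-\xi+1)\big(u(B+\xi-1)-u(B+\xi)\big).$$
At step $B+\ell$, reveal $Z$ with probability
$$\omega_\xi=\frac{U_\xi-u(B+\ell)}{I(B+\ell)}.$$
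The numerator lies in $[0,3\nu\ell/4]$, so $0\le\omega_\xi\le1/(2\ell)$. These draws are independent of $Z$, and nothing else is observed.

A history at step $B+i$, with $0\le i<\ell$ and $Z$ hidden, is *quiet* if $\xi>i$ and *alerted* otherwise. Define a process $U$ by

- $U=U_\xi$ on alerted histories;
- $U=u(s)$ on all other histories with $Z$ hidden;
- $U=f_0(s)$ or $U=f_1(s\vee H)$ once $Z$ is revealed to be $0$ or $1$, respectively.

Given $\xi$, the mean of $U$ at the end of the period is $U_\xi$, by the choice of $\omega_\xi$. Also $U_\xi=(\ell-\xi+1)u(B+\xi-1)-(\ell-\xi)u(B+\xi)$, so a telescoping sum gives
$$\mathbb E[U_\xi\mid\xi>i]=u(B+i).$$
Thus $U$ starts at zero and is a martingale until $Z$ is revealed or step $K$ is reached. Afterwards it is nonincreasing.

Let $\Gamma$ be $U$ minus the conditional net reward of stopping. It is nonnegative, and optional stopping gives requirement 1. On alerted histories with $\xi\le\ell/2$,
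$$\Gamma\ge U_\xi-u(B+\xi)\ge\nu\ell/8.\tag{11}$$

**The variants.** Index the variants by pairs $v=(B,i)$, where $B\ge K/2$ starts a period and $\ell/4\le i<\ell/2$. There are $M$ such pairs. Let
$$\varphi(j)=\tfrac12b\ell\sin^2(\pi j/\ell)\quad\text{for }0\le j\le\ell,$$
and let $\varphi=0$ elsewhere. If $Z$ is hidden at step $B$, variant $v$ adds to the profile
$$\varphi(s-B)\big(\mathbf 1\{\xi=i+1\}-\mathbf 1\{\xi=i\}\big),$$
where $\xi$ belongs to that period. The second differences of $\varphi$ are at most $\pi^2b/\ell<10^{-4}K^{-2}$ in absolute value. So every profile remains concave. Being constant from step $H$ on, it also remains nondecreasing, and its endpoint values are unchanged.

Consider the quiet histories in this period. Before step $B+i$, the events $\xi=i$ and $\xi=i+1$ are equally likely, and the perturbations cancel. After step $B+i$, both events are excluded. Let $A_v$ consist of the quiet histories at step $B+i$ itself. There,
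$$\varepsilon_v=\varphi(i)/(\ell-i)\in[b/4,b].$$

The only other histories with $\varepsilon_v\ne0$ are the alerted ones in this period with $\xi\in\{i,i+1\}$. On these, $|\varepsilon_v|\le b\ell/2$, and each is affected by at most two variants. Since $b\ell\le\nu/4$, (11) gives $b\ell/2\le\Gamma/2$ and $2(b\ell/2)^2\le b\Gamma$. This proves requirement 3.

On every affected history the base mean is $\psi(s)+\nu s/2\ge1/160$, which gives requirement 4.

Finally, let $\sigma_v$ stop on entering $A_v$. If $Z$ is revealed first, it stops at once when $Z=0$, and at step $H$ when $Z=1$. If neither event has happened by step $B+\ell$, it stops there. Up to $\sigma_v$ the process $U$ is a martingale, and $\Gamma=0$ at $\sigma_v$. So its net reward in the base has mean zero. It reaches $A_v$ with probability at least $\frac12(1-\frac1{2\ell})^\ell\ge\frac14$, and stops at no other affected history. This proves requirement 2.

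**Proposition 5.** *For every $\beta\in\{0,1,3/2\}$ and every $K$ as above, there are templates satisfying requirements 1–4.*

### 3.6. The Lower Bound

In this section let $d=\lfloor\ln N/(2\ln T)\rfloor$, and let $m_*$ solve (1). Choose an admissible $K\in[C_0m_*,4C_0m_*]$, where $C_0$ is a large absolute constant.

**From templates to tasks.** Let each step last $w=\lceil1/(Kh)\rceil$ stages, so that step $s$ is stage $1+sw$. Put
$$D=Kwh,\qquad J=\lceil D\rceil,\qquad\rho=1/(50D).$$
Then $\max(1,Kh)\le D\le J\le2D\le4\max(1,Kh)$.

Between steps, nothing is observed and the profile is interpolated linearly. Given the observations and the profile, rewards are Bernoulli with mean $\rho+r\le3/4$. The resulting tasks have type $\beta$. At price $\rho$, their net reward at step $s$ has mean $r(s)-\nu s$.

Each task also carries a uniform label $(i,z)\in[d]\times[J]$, seen at stage one. The environment is indexed by $\theta=(\theta_1,\dots,\theta_d)$, where $\theta_i$ is either $\varnothing$ or a pair in $[J]\times[M]$. A task labelled $(i,z)$ follows variant $v$ if $\theta_i=(z,v)$, and follows the base otherwise. Policy $\pi_\theta$ runs $\sigma_v$ in the first case and stops immediately in the second. Let $\Pi=\{\pi_\theta\}$.

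By (1), $JM=O(T/d)$ and $J=O(\sqrt{T/d})$. Also $T/d\ge2\ln T$. Hence, for large $T$,
$$|\Pi|\le(1+JM)^d\le T^{2d}\le N,\qquad\mu:=\frac T{dJ}\ge1.$$

Draw the $\theta_i$ independently, each equal to $\varnothing$ with probability $1/2$ and uniform on $[J]\times[M]$ otherwise. Policy $\pi_\theta$ has mean time at most $1+25D/J\le26$. By requirement 2, its net reward averages at least $b/(32J)$. With $Q=Tb/J$, this gives
$$\mathbb E[\rho^*T]\ge\rho T+Q/832.\tag{12}$$

**The learner's reward.** We may assume that the learner completes every task it starts, by stopping at the last stage that fits in the budget.

We may also assume that it stops only at whole steps. A stop at step $s+x$, with $0<x<1$, can be replaced by a stop at $s+1$ with probability $x$ and at $s$ otherwise. Pass the reward to the original learner and withhold any extra observation. Its feedback has the same law in every environment, and the expected reward and time are unchanged. The modified learner handles at most $T$ tasks, in expected total time at most $T$.

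Let $X_{izv}$ count the tasks labelled $(i,z)$ that are stopped in $A_v$. Let $X$ be the sum of the $X_{izv}$ over the triples with $\theta_i=(z,v)$. Let $\Gamma_{\rm tot}$ be the total penalty. Requirements 1 and 3 give
$$\mathbb E[\text{reward}]\le\rho T+b\,\mathbb EX-\tfrac12\mathbb E\Gamma_{\rm tot}.\tag{13}$$

In every environment, $X_{izv}$ is at most the number of labels $(i,z)$ among the first $T$ tasks. That number is binomial with mean $\mu$. Hence $\mathbb EX_{izv}^2\le2\mu^2$ in every environment, and $b\,\mathbb EX\le Q/2$. If $\mathbb E\Gamma_{\rm tot}\ge Q$, then (12) and (13) already give regret at least $Q/832$. So assume $\mathbb E\Gamma_{\rm tot}<Q$.

A stop in $A$ takes time at least $D/2\ge J/4$. Therefore
$$\sum_{i,z,v}\mathbb EX_{izv}\le4T/J.\tag{14}$$

**The learner's information.** Let $P_i$ and $P_{izv}$ be the joint laws of the interaction and the other coordinates of $\theta$, given $\theta_i=\varnothing$ and $\theta_i=(z,v)$ respectively. They differ only in the reward distributions of tasks labelled $(i,z)$. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. By requirement 4 and the chain rule,
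$$\mathrm{KL}(P_i\|P_{izv})\le800\,\mathbb E_{P_i}\sum_{\text{tasks labelled }(i,z)}\varepsilon_v(\text{history at the stop})^2.$$

For nonnegative variables, $\mathbb E_{P_i}\le2\mathbb E$. Sum over $(i,z,v)$, and use requirement 3 and (14). The total is at most $1600(4b^2T/J+bQ)=8000b^2T/J$. So the average $\chi$ of these $dJM$ divergences satisfies
$$\chi\le\frac{64000\,b^2T}{dJ^2K}\le\frac{T/d}{K^{1+2\beta}\max(1,Kh)^2}\le\frac{m_*}K\le\frac1{C_0}.$$

For any laws $P,P'$ and any variable $F$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
$$\mathbb E_{P'}F-\mathbb E_PF\le\sqrt{2(\mathbb E_PF^2+\mathbb E_{P'}F^2)\,\mathrm{KL}(P\|P')}.$$
Apply this to $F=X_{izv}$ and average over the triples. By (14), the average of $\mathbb E_{P_i}X_{izv}$ is at most $8\mu/(JM)\le64\mu/K$. Also, $\mathbb EX$ is $d/2$ times the average of $\mathbb E_{P_{izv}}X_{izv}$. Thus
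$$b\,\mathbb EX\le\frac Q2\Big(\frac{64}K+\sqrt{8\chi}\Big)\le\frac Q{1664}$$
when $C_0$ is large enough.

By (12) and (13), some environment forces regret at least $Q/1664$. By (1), $Q=\Omega(\Phi_\beta(d))$. Combining this with Theorem 2 gives our main result.

**Theorem 6.** *There are absolute constants $c,C,T_0>0$ such that, for all $T\ge T_0$, $1/T\le h\le1$, $T^2\le N\le e^T$ and $\beta\in\{0,1,3/2\}$,*
$$c\,\Phi_\beta\Big(\frac{\ln N}{\ln T}\Big)\ \le\ \mathfrak R_\beta\ \le\ C\,\Phi_\beta(\ln N)\ln^2T.$$
*The lower bound holds even if the learner knows the law of the observations and a list of at most $N$ task distributions that contains the true one.*

## 4. Discussion and Conclusion

Our bounds are statistical. The algorithms keep a weight for every policy and cutoff, and this computation is not charged to the budget. They also need to know $T$ and the type of the anytime algorithm. The lower bounds use policy classes and distributions that depend on $T$, so particular problems may be much easier. We have not closed the logarithmic gap, or determined whether an optimization oracle for $\Pi$ suffices to attain the same rates.

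**Contributions:** We determined, up to logarithmic factors, the worst-case cost of learning when to stop thinking on iid tasks when only submitted answers are graded. Monotonicity and diminishing returns each reduce this cost by a power of $T$ when $N$ is polynomial in $T$.

The results support the choice of policy search made by Póczos et al. (2009). A learner with only $N$ policies attains the worst-case rate of one that is also given $N$ complete candidate models.

They also show what it costs to decide while thinking. Under diminishing returns, contracts can be learned with regret $\tilde O(\sqrt{T\ln N})$. For policies that react to intermediate results, the optimal exponent of $T$ is $7/12$ with stages of equal length, and $5/8$ with nearly continuous interruption.
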